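# Heteroscedastic Gaussian Processes with Learned Noise: Oracle Guarantees for the Mean and Sharp Rates for the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heteroscedastic Gaussian processes (HGPs) place one prior on a regression function and another on its noise variance. Existing contraction theory treats the two functions jointly, and so guarantees only the slower of their two rates. We determine the rates separately, for noise variances in a bounded range. For every kernel, design and regression function, and for every prior on the variances, the posterior risk for the regression function is within a constant factor of that of an oracle that knows the noise. If the variance prior can learn the noise at any rate, however slow, the factor tends to one under a uniformity condition on the oracle. The variance behaves differently. For Matérn priors and functions of smoothness $\alpha$ (mean) and $\beta$ (variance) in dimension $d$, it is learned at rate $n^{-\beta/(2\beta+d)}+n^{-2\alpha/(2\alpha+d)}$, and the second term cannot be removed. The posterior is thus always rate-optimal for the mean, and is rate-optimal for the variance exactly when $\alpha\ge\beta d/(2\beta+2d)$.

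**Keywords:** Gaussian process regression, heteroscedastic noise, posterior contraction.

## 1 Introduction

Gaussian process (GP) regression returns an estimate of an unknown function together with a measure of its uncertainty. When the noise level depends on the input, the standard extension gives the noise variance a prior of its own [1, 2]. The resulting *heteroscedastic* GP (HGP) should give more weight to the more precise observations.

Learning both functions couples their errors. A poor fit of the mean can be explained as noise, and a wrong noise level reweights the data used to fit the mean. In neural networks trained by maximum likelihood, this feedback can make the mean worse than that of a model that ignores heteroscedasticity [3, 4].

The available theory does not exclude the same failure for the Bayesian posterior. It bounds a joint distance, at the slower of the two rates [5]. If the mean is smooth and the variance is rough, the guarantee for the mean is polynomially worse than that of an ordinary GP. To our knowledge, it has remained open whether this loss is real, for either function.

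**Contributions** We answer both questions for variances in a bounded range. First, no prior on the variances can increase the posterior risk of the mean by more than a constant factor. This needs no smoothness, entropy or prior-mass condition on the variances. Second, once the variances can be learned, the posterior of the mean approaches the oracle posterior at a scale smaller than the oracle's pointwise error. Third, the error of the mean does affect the variance, but only through its square, and we prove a matching lower bound. The main new tool is a concentration bound for the likelihood with the variances integrated out, whose constants depend on their prior only through its range.

## 2 Related Work

**Posterior contraction** The closest work is that of Hu [5], who obtains joint rates for heteroscedastic regression with spline and GP priors. In the general theory behind such results [6], the complexities of the two priors add up, so the slower rate prevails. Rates for homoscedastic GPs are given in [7]. Grünwald and van Ommen [8] show that a misspecified noise model can make Bayesian regression inconsistent, so robustness to that model is not automatic.

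**Efficient estimation** Carroll [9] and Robinson [10] show that estimated weights can match known weights in linear regression. The role of symmetric errors in such adaptation is classical [11]. Bayesian efficiency results cover a linear mean with nonparametric variance [12], and a constant variance with a sufficiently smooth nonparametric mean [13]. Here both components are nonparametric and may be arbitrarily rough. The minimax effect of the mean on variance estimation was found in [14, 15].

**Proof techniques** We pass from fixed to data-dependent parameters using mutual information [16, 17], with a coarse approximation step as in [18] and code lengths as in [19]. Resampling a vector from a noisy observation of it is a device from stochastic localization [20]. We control heteroscedastic resolvents by comparison with a homoscedastic one, as Caldarelli et al. [21, Proposition B.3] do for a fixed noise profile.

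## 3 Background: HGPs with Known and Learned Noise

**The model** At $n$ fixed inputs we observe
$$y_i=f_{0,i}+\sqrt{v_{0,i}}\,\xi_i,\qquad \xi\sim\mathcal N(0,I_n).$$
The statistician uses independent priors $f\sim\mu$ and $v\sim\pi$, and the likelihood $\mathcal N(f,\operatorname{diag}v)$. Unless stated otherwise, $\mu=\mathcal N(0,K)$ for an arbitrary positive semidefinite $K$. We write $\Pi$ for the marginal posterior of $f$. The *oracle posterior* $\Pi_0$ is the one obtained with $\pi=\delta_{v_0}$. Expectations are over both the data and the posterior draw.

Dividing $y_i$ and $f_i$ by $\sqrt{v_{0,i}}$, and $v_i$ by $v_{0,i}$, gives a model of the same form with $v_0=\mathbf 1$. We use these units everywhere except in Section 5 and Appendix D. The statistician does not need to know this rescaling.

**The oracle** Let $S=K(K+I)^{-1}$ and $b=(I-S)f_0$. Then $\Pi_0=\mathcal N(Sy,S)$, and its risk is
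$$R_0:=\mathbb E\int\|f-f_0\|^2d\Pi_0=\|b\|^2+\operatorname{tr}S^2+\operatorname{tr}S .$$
We also define
$$\eta^2=\max_i\,(b_i^2+S_{ii}),\qquad m_i=\tfrac12\big(b_i^2-(S-S^2)_{ii}\big).$$
Up to a factor of two, $\eta^2$ is the largest pointwise risk of the oracle. Note that $|m_i|\le\eta^2$.

## 4 Quantification of the Cost of Learning the Noise

The results of this section are non-asymptotic. Their proofs are in Appendix B.

### 4.1 Assumptions

**Assumption 4.1.** The prior $\pi$ is supported on $[\kappa^{-1},\kappa]^n$ for some $\kappa\ge1$.

In the original units, this holds with $\kappa=v_+/v_-$ if the true and modelled variances lie in $[v_-,v_+]$. The positive constants $c,C,\eta_0,A$ below depend only on $\kappa$. The constant $A$ is fixed by Proposition B.2.

**Definition 4.2.** Let $\rho\ge1$. A prior $\nu$ on $\mathbb R^n$ is *$\rho$-regular at $z_0$* for a norm $|\cdot|$ if:

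1. $\nu(|z-z_0|\le\rho)\ge e^{-\rho^2}$;
2. there is a countable codebook $\mathcal C$, with lengths satisfying $\sum_{\hat z\in\mathcal C}e^{-\operatorname{len}(\hat z)}\le1$, such that
$$\int\exp\Big(A\min_{\hat z\in\mathcal C}\{|z-\hat z|^2+\operatorname{len}(\hat z)\}\Big)d\nu(z)\le e^{\rho^2}.$$

**Assumption 4.3.** The prior $\pi$ is $\rho$-regular at $\mathbf 1$ for the norm $\sqrt n\|\cdot\|_\infty$, with a codebook in $[\kappa^{-1},\kappa]^n$.

Regularity combines a prior-mass condition with an entropy condition, and $\rho/\sqrt n$ plays the role of a contraction rate. For instance, condition 2 holds if the support of $\nu$ is covered by $e^{\rho^2/(2A)}$ balls of radius $\rho/\sqrt{2A}$. Appendix D verifies Assumption 4.3 for Matérn priors.

### 4.2 Concentration of the Mean and of the Noise Variance

**Theorem 4.4.** *Under Assumption 4.1 alone, for every $K$ and $f_0$,*
$$\mathbb E\int\|f-f_0\|^2d\Pi\le C\,R_0 .$$
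*If instead $\mu$ is any prior that is $\rho$-regular at $f_0$ for the Euclidean norm, the left side is at most $C\rho^2$.*

The prior $\pi$ may have arbitrary dependence, may have one free parameter per observation, and need not contain the truth in its support.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.3, if $\eta\le\eta_0$, a posterior draw $v$ satisfies*
$$\mathbb E\|v-\mathbf 1\|^2\le C(\rho^2+\|m\|^2)\le C(\rho^2+n\eta^4).$$
*Moreover, for every $v_*$ with $\pi(\sqrt n\|v-v_*\|_\infty\le\rho)\ge e^{-\rho^2}$,*
$$\langle m,\mathbb Ev-\mathbf 1\rangle\ge\langle m,v_*-\mathbf 1\rangle-C\|v_*-\mathbf 1\|^2-\rho\|m\|-C\rho^2. \tag{1}$$

Inequality (1) identifies $m$ as the direction of the bias. Unfitted signal, through $b_i^2$, raises the estimated noise. Prior variability, through $(S-S^2)_{ii}$, lowers it.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.3, if $\rho^2/n+\eta\le1$, then*
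$$\mathbb E\,W_2^2(\Pi,\Pi_0)\le2\,\mathbb E\,\mathrm{KL}(\Pi\|\Pi_0)\le C\,n\eta^2\Big(\frac{\rho^2}{n}+\eta\Big)^{1/28},$$
*where $W_2$ is the Euclidean Wasserstein distance.*

Suppose that the oracle's error is evenly spread, so that $n\eta^2=O(R_0)$, and that $\eta\to0$ and $\rho^2=o(n)$. Then the bound is $o(R_0)$, and the posterior risk is $(1+o(1))R_0$. No relation between the two rates is required.

## 5 Evaluation on Matérn Priors

Let the inputs be the regular grid with $n=N^d$ points on the torus $[0,1)^d$. The Matérn prior of smoothness $\alpha$ is the centred GP with covariance
$$\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-\alpha-d/2}e^{2\pi ik\cdot(x-x')}.$$
Give $f$ this prior. Let $v=\Psi(g)$, where $g$ is an independent Matérn process of smoothness $\beta$, and $\Psi:\mathbb R\to(v_-,v_+)$ is an increasing Lipschitz bijection with $0<v_-<v_+<\infty$. Write $\|u\|_n^2=n^{-1}\sum_iu(x_i)^2$ and
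$$\varepsilon_f=n^{-\alpha/(2\alpha+d)},\qquad\varepsilon_v=n^{-\beta/(2\beta+d)}.$$

**Corollary 5.1.** *Let $\alpha,\beta>0$ and $v_0=\Psi(g_0)$. The following hold as $n\to\infty$, uniformly over $f_0$ and $g_0$ in Hölder balls of orders $\alpha$ and $\beta$.*

1. *$\mathbb E\|f-f_0\|_n^2\asymp\varepsilon_f^2$. The ratio of this risk to that of the oracle tends to one, as does the ratio of the risks of the two posterior means.*
2. *$\mathbb E\|v-v_0\|_n^2\lesssim\varepsilon_v^2+\varepsilon_f^4$.*
3. *If $\alpha<\beta d/(2\beta+2d)$ and $f_0=g_0=0$, then $n^{-1}\sum_i\big(v_0(x_i)-\mathbb Ev(x_i)\big)\gtrsim\varepsilon_f^2$.*

The minimax rate for the variance on a grid is $\max(\varepsilon_v,n^{-2\alpha/d})$ [14, 15]. The condition in item 3 is equivalent to $\varepsilon_f^2/\varepsilon_v\to\infty$. The posterior therefore attains the minimax rate if and only if $\alpha\ge\beta d/(2\beta+2d)$. The table gives two examples with $d=1$.

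| $(\alpha,\beta)$ | Function | Joint rate | Corollary 5.1 | Minimax rate |
|---|---|---|---|---|
| $(2,\,1/2)$ | mean | $n^{-1/4}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $(1/4,\,2)$ | variance | $n^{-1/6}$ | $n^{-1/3}$ (sharp) | $n^{-2/5}$ |

## 6 Limitations

Assumption 4.1 excludes the untruncated link $v=e^g$. Some restriction is needed in a statement about all priors $\pi$, since a prior concentrated on huge variances ignores the data. The true noise is Gaussian, and the proof uses its symmetry. The results concern the exact posterior at the design points, and do not cover variational or EM approximations. We have not optimized the dependence on $\kappa$ or the exponent $1/28$.

## 7 Conclusion

The two functions in an HGP affect each other asymmetrically. The noise prior cannot slow down the estimation of the mean, and with Matérn priors the mean attains the oracle's risk, including the constant. A rough prior for the mean biases the noise estimate at the order of the mean's squared error. This bias determines exactly when the posterior is rate-optimal for the variance.

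## A The Marginal Posteriors Revisited

**The mean** Let $q$ be the density of the mixture $\int\mathcal N(0,\operatorname{diag}v)\,d\pi(v)$. With $h=f-f_0$, we have $\Pi\propto e^{L}\mu$, where
$$L(h)=\log q(\xi-h)-\log q(\xi).$$
Let $\pi_r$ be the posterior of $v$ given an observation $r\sim\mathcal N(0,\operatorname{diag}v)$. Differentiation gives
$$\partial_iL(h)=w_i(r)\,r_i,\qquad r=\xi-h,\qquad w_i(r)=\int v_i^{-1}d\pi_r\in[\kappa^{-1},\kappa].$$
The weights $w(r)$ depend only on $(|r_1|,\dots,|r_n|)$. For the oracle, $L$ equals $L_0(h)=\langle\xi,h\rangle-\|h\|^2/2$.

**The variance** Let $K_v=K+\operatorname{diag}v$. The posterior of $v$ is proportional to $e^\ell\pi$, where $\ell(v)$ is the log-likelihood ratio of $\mathcal N(0,K_v)$ to $\mathcal N(0,K+I)$ at $y$.

**Gibbs identity** If $P\propto e^\Phi\nu$ and $\nu(B)>0$, then Jensen's inequality gives
$$\int\Phi\,dP-\mathrm{KL}(P\|\nu)=\log\int e^\Phi d\nu\ge\frac1{\nu(B)}\int_B\Phi\,d\nu+\log\nu(B). \tag{2}$$
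We have $L(h)\le n\log\kappa+\kappa\|\xi\|^2/2-\|\xi-h\|^2/(2\kappa)$, and $|L|$ grows at most quadratically in $(\xi,h)$. Applying (2) to a ball shows that $\mathbb E\int\|h\|^2d\Pi$ and $\mathbb E\,\mathrm{KL}(\Pi\|\mu)$ are finite. Also, $\sup_v|\ell(v)|$ is integrable. All the risks and divergences used below are therefore finite.

## B Proofs of the Main Results

For a random vector $z$, possibly dependent on $\xi$, we write $\|z\|_{\mathbb E}=(\mathbb E\|z\|^2)^{1/2}$. Mutual information is denoted by $\mathsf I$. The concentration lemmas of Appendix C use only Proposition B.1.

### B.1 Useful Propositions

**Proposition B.1** (standard; see [17, 22])**.**

- (a) *$\int X\,dP\le\mathrm{KL}(P\|Q)+\log\int e^XdQ$. In particular, if $\mathbb Ee^{X(u,\xi)}\le1$ for every fixed $u$, then $\mathbb EX(U,\xi)\le\mathsf I(\xi;U)$ for every random $U$.*
- (b) *$\mathbb E\,\mathrm{KL}(\mathrm{law}(U|\xi)\|Q)=\mathsf I(\xi;U)+\mathrm{KL}(\mathrm{law}(U)\|Q)$. If $U$ takes values in a codebook, then $\mathsf I(\xi;U)\le\mathbb E\operatorname{len}(U)$.*
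- (c) *(Talagrand's inequality.) If $Q$ is Gaussian with covariance $\preceq\tau I$, then $W_2^2(P,Q)\le2\tau\,\mathrm{KL}(P\|Q)$.*
- (d) *(Ornstein–Uhlenbeck entropy decay.) Let $Q$ be Gaussian with covariance $S$. If $P',Q'$ are the images of $P,Q$ under the channel $x\mapsto tx+\mathcal N(0,S)$, then $\mathrm{KL}(P'\|Q')\le\frac{t^2}{1+t^2}\mathrm{KL}(P\|Q)$.*

**Proposition B.2.** *Let $\nu$ be $\rho$-regular at $0$ for a norm $|\cdot|\ge\|\cdot\|$. Let $\Phi(z)$ be a function of $z$ and $\xi$. Suppose that, for all $\delta\in(0,1)$ and all square-integrable random $z,z'$ with values in the support of $\nu$ or the codebook,*
$$\mathbb E\Phi(z)\le-c\|z\|_{\mathbb E}^2+C\,\mathsf I(\xi;z), \tag{3}$$
$$\mathbb E[\Phi(z)-\Phi(z')]\le\delta\big(\|z\|_{\mathbb E}^2+\mathsf I(\xi;z,z')\big)+C_\delta\big(1+\mathbb E|z-z'|^2\big). \tag{4}$$
*If $A$ is large enough in terms of these constants, then every such $z$ with $\mathcal K:=\mathbb E\,\mathrm{KL}(\mathrm{law}(z|\xi)\|\nu)<\infty$ satisfies*
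$$\mathbb E\Phi(z)-\mathcal K\le-\tfrac c4\|z\|_{\mathbb E}^2+C'\rho^2,$$
*where $C'$ depends only on the same constants.*

*Proof.* Let $\hat z$ attain the minimum in Definition 4.2, and let $\Gamma$ be the expected value of that minimum. Proposition B.1(a) gives $\Gamma\le(\mathcal K+\rho^2)/A$. Part (b) gives $\mathsf I(\xi;\hat z)\le\Gamma$ and $\mathsf I(\xi;z,\hat z)\le\mathcal K$.

Apply (3) to $\hat z$, and (4) to $(z,\hat z)$ with $\delta=\min(c/4,1/2)$. Since $\|\hat z\|^2\ge\|z\|^2/2-\|z-\hat z\|^2$, we obtain
$$\mathbb E\Phi(z)\le-\tfrac c4\|z\|_{\mathbb E}^2+\tfrac12\mathcal K+C''(1+\Gamma).$$
It suffices to take $A\ge2C''$. □

### B.2 Proof of Theorem 4.4 (Risk of the Mean)

Let $h=f-f_0$ for a posterior draw $f$, and set
$$X=\|h\|_{\mathbb E}^2,\qquad R=\|b\|^2+\operatorname{tr}S\le R_0,\qquad Q=\mathcal N(-b,S).$$
As a measure on $h$, $Q$ is proportional to $e^{-\|h\|^2/2}\mu$. Hence $\Pi\propto e^{L(h)+\|h\|^2/2}Q$, and $\int\|h\|^2dQ=R$. Define
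$$\mathcal J=\mathbb E\,\mathrm{KL}(\Pi\|Q)=\mathsf I(\xi;h)+H,\qquad H=\mathrm{KL}(\mathrm{law}(h)\|Q).$$

**Lemma B.3.** *We have $\mathcal J\le C(X+R)$ and $\mathbb EL(h)\ge-\sqrt{XR}-\kappa R/2$.*

*Proof.* Apply (2) with $\nu=Q$ and $B=\mathbb R^n$. The last assertion of Corollary C.2 gives
$$\mathcal J\le\mathbb EL(h)+X/2+\kappa R/2. \tag{5}$$
By (11), $\mathbb EL(h)\le5\kappa\sqrt{\mathcal JX}$, which proves the first claim. Talagrand's inequality gives $\sqrt X\le\sqrt R+\sqrt{2H}$. Hence $\mathcal J\ge H\ge X/2-\sqrt{XR}$. Substituting this in (5) proves the second claim. □

**Proof of Theorem 4.4** Let $\tau\in(0,1)$ and suppose that $R<\tau^3X$. Then $\mathcal J\le CX$. Let $P$ project onto the eigenvectors of $S$ with eigenvalue above $\tau$, so that $\operatorname{rank}P\le R/\tau$. Set
$$h'=Ph+\tau^{-1/2}P\zeta,$$
where $\zeta$ is an independent standard Gaussian vector. Comparing the law of $h'$ given $h$ with $\mathcal N(0,P/\tau)$ gives
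$$\mathsf I(\xi;h')\le\mathsf I(h;h')\le\tau X/2.$$
Also $\mathsf I(\xi;h,h')=\mathsf I(\xi;h)\le CX$. Under $Q$, the vector $(I-P)h$ has covariance $\preceq\tau I$. Talagrand's inequality therefore gives
$$\|h-h'\|_{\mathbb E}^2\le2R+4\tau H+R/\tau^2\le C\tau X.$$
Applying (11) to $h'$ and (12) to $(h,h')$ yields
$$\mathbb EL(h)\le-X/(2\kappa)+C\sqrt\tau X.$$
Lemma B.3 gives $\mathbb EL(h)\ge-C\sqrt\tau X$. These bounds are incompatible for a small enough $\tau=\tau(\kappa)$. Hence $X\le R/\tau^3$.

For a general regular prior $\mu$, inequalities (11) and (12) imply (3) and (4) for $\Phi=L$. By (2), the posterior satisfies $\mathbb EL(h)-\mathcal K\ge-(1+\kappa/2)\rho^2$. Proposition B.2 then gives $X\le C\rho^2$. □

### B.3 Proof of Theorem 4.5 (Risk and Bias of the Variance)

**Lemma B.4.** *If $\eta\le\eta_0$, then for every fixed $v\in[\kappa^{-1},\kappa]^n$,*
$$c_0\|v-\mathbf 1\|^2\le\langle m,v-\mathbf 1\rangle-\mathbb E\ell(v)\le C\|v-\mathbf 1\|^2,$$
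*where $c_0>0$ depends only on $\kappa$.*

*Proof.* Let $T=I-S=(K+I)^{-1}$, $\Delta=\operatorname{diag}(v-\mathbf 1)$ and $B=T^{1/2}\Delta T^{1/2}$. Since $\kappa^{-1}(K+I)\preceq K_v\preceq\kappa(K+I)$, the spectrum of $I+B=T^{1/2}K_vT^{1/2}$ lies in $[\kappa^{-1},\kappa]$. We have
$$-2\mathbb E\ell(v)=\log\det(I+B)+\operatorname{tr}(K_v^{-1}-T)+f_0^\top(K_v^{-1}-T)f_0 .$$
Use $(I+B)^{-1}=I-B+B^2(I+B)^{-1}$ in the trace, and $K_v^{-1}-T=-T\Delta T+T\Delta K_v^{-1}\Delta T$ in the last term. This gives
$$2\big(\langle m,v-\mathbf 1\rangle-\mathbb E\ell(v)\big)=\operatorname{tr}\big[\log(I+B)-B(I+B)^{-1}\big]-\operatorname{tr}\big[SB^2(I+B)^{-1}\big]+b^\top\Delta K_v^{-1}\Delta b .$$
The first trace lies between $c\|B\|_F^2$ and $C\|B\|_F^2$. Expanding $\|B\|_F^2=\operatorname{tr}(\Delta T\Delta T)$ shows that
$$(1-2\eta^2)\|\Delta\|_F^2\le\|B\|_F^2\le\|\Delta\|_F^2.$$
The second trace lies between $0$ and $\kappa\|S^{1/2}\Delta\|_F^2\le\kappa\eta^2\|\Delta\|_F^2$. The last term also lies in $[0,\kappa\eta^2\|\Delta\|_F^2]$. A small enough $\eta_0$ gives the claim. □

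**Proof of Theorem 4.5** For fixed $v$, let $\bar\ell(v)=\ell(v)-\mathbb E\ell(v)$. By Lemma C.3, the function $\Phi(z)=\bar\ell(\mathbf 1+z)-c_0\|z\|^2$ satisfies (3) and (4) with $|\cdot|=\sqrt n\|\cdot\|_\infty$. Proposition B.2 and Lemma B.4 give, for *any* random $v$ in $[\kappa^{-1},\kappa]^n$,
$$\mathbb E\ell(v)-\mathbb E\,\mathrm{KL}(\mathrm{law}(v|\xi)\|\pi)\le\langle m,\mathbb Ev-\mathbf 1\rangle-c\|v-\mathbf 1\|_{\mathbb E}^2+C\rho^2. \tag{6}$$
For a posterior draw, the left side equals $\mathbb E\log\int e^\ell d\pi$. By (2) and Lemma B.4,
$$\mathbb E\log\int e^\ell d\pi\ge\langle m,v_*-\mathbf 1\rangle-\rho\|m\|-C\|v_*-\mathbf 1\|^2-C\rho^2. \tag{7}$$
Combining (6) and (7) proves (1). Taking $v_*=\mathbf 1$ gives
$$c\|v-\mathbf 1\|_{\mathbb E}^2\le\|m\|\big(\|v-\mathbf 1\|_{\mathbb E}+\rho\big)+C\rho^2,$$
which proves the upper bound. □

### B.4 Proof of Theorem 4.6 (Distance to the Oracle)

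Let $D=n\eta^2$, $\vartheta=(\rho^2/n+\eta)^{1/2}$ and $G=L-L_0$. The case $\eta=0$ is trivial, so assume $\eta>0$.

**Lemma B.5.** *If $z$ is any random vector with $\|z\|_{\mathbb E}^2\le CD$, then $\|w(\xi-z)-\mathbf 1\|_{\mathbb E}^2\le C'n\vartheta^2$.*

*Proof.* Let $r=\xi-z$ and $\ell^r(v)=-\frac12\sum_i[\log v_i+(v_i^{-1}-1)r_i^2]$, so that $\pi_r\propto e^{\ell^r}\pi$. Then
$$\mathbb E\sup_v|\ell^r(v)-\ell^\xi(v)|\le\kappa\,\mathbb E\big[\|z\|(\|\xi\|+\|z\|)\big]\le Cn\eta .$$
The function $\ell^\xi$ is $\ell$ in the case $K=0$, $f_0=0$. So (6) and (7) apply to it with $m=0$. Draw $v\sim\pi_r$. By (2) and (7),
$$\mathbb E\ell^\xi(v)-\mathbb E\,\mathrm{KL}(\pi_r\|\pi)\ge-C\rho^2-Cn\eta .$$
By convexity of KL and (6), the left side is at most $-c\|v-\mathbf 1\|_{\mathbb E}^2+C\rho^2$. Finally, Jensen's inequality gives $\|w(r)-\mathbf 1\|_{\mathbb E}\le\kappa\|v-\mathbf 1\|_{\mathbb E}$. □

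This lemma controls the weights only on average, so large coordinates of $h$ need separate treatment. For $M\ge1$, define
$$p(h)_i=\operatorname{sign}(h_i)\,(|h_i|-M\eta)_+ .$$

**Lemma B.6.** *If $\|h\|_{\mathbb E}^2+\mathsf I(\xi;h)\le CD$, then $|\mathbb E[G(h)-G(p(h))]|\le C'M\sqrt\vartheta\,D$.*

*Proof.* Let $a=h-p(h)$, so that $\|a\|_\infty\le M\eta$. For $t\in[0,1]$, put $z=p(h)+ta$, $r=\xi-z$ and $w=w(r)$. Note that $\|z\|\le\|h\|$. With $\bar r_i=-|r_i|\tanh(z_i|r_i|)$,
$$\langle a,\nabla G(z)\rangle=\sum_ia_i(w_i-1)(r_i-\bar r_i)+\sum_ia_i(w_i-1)\bar r_i=:N_1+N_2 .$$
Lemma B.5, the boundedness of $w$ and Cauchy–Schwarz give
$$\mathbb E\sum_i(w_i-1)^2(1+\xi_i^2)^2\le Cn\vartheta. \tag{8}$$
Thus $V=\sum_i(w_i-1)^2r_i^2$ satisfies $\mathbb EV\le Cn\vartheta+CD\le Cn\vartheta$.

For fixed $h$, condition on $(|r_i|)_i$ as in Lemma C.1. Hoeffding's lemma gives $\mathbb E\exp(\lambda N_1-\lambda^2M^2\eta^2V/2)\le1$ for all real $\lambda$. By Proposition B.1(a), for random $h$,
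$$|\mathbb EN_1|\le M\eta\sqrt{2\,\mathsf I(\xi;h)\,\mathbb EV}\le CM\sqrt\vartheta D.$$
Next, $|\bar r_i|\le\min(|r_i|,|z_i|r_i^2)\le2|z_i|(1+\xi_i^2)$, as one sees by treating $|z_i|\le1$ and $|z_i|>1$ separately. So (8) gives $\mathbb E|N_2|\le CM\sqrt\vartheta D$. Integrating over $t$ completes the proof. □

**Proof of Theorem 4.6** The first inequality is Talagrand's. Let $h$ and $h^\circ$ be the errors of draws from $\Pi$ and $\Pi_0$. By Theorem 4.4 and Lemma B.3, both satisfy the hypothesis of Lemma B.6, and $\mathcal J\le CD$. Since $\Pi\propto e^G\Pi_0$, (2) and Lemma B.6 give
$$\mathcal D:=\mathbb E\,\mathrm{KL}(\Pi\|\Pi_0)\le\mathbb EG(p(h))-\mathbb EG(p(h^\circ))+CM\sqrt\vartheta D. \tag{9}$$
Inequality (12) applies to both $L$ and $L_0$, and so to $G$ with twice the constant.

*The oracle term.* Each $h_i^\circ$ is Gaussian with second moment at most $2\eta^2$. Hence
$$\|p(h^\circ)\|_{\mathbb E}^2\le\sum_i\frac{\mathbb E(h_i^\circ)^4}{M^2\eta^2}\le\frac{CD}{M^2},$$
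and (12) gives $|\mathbb EG(p(h^\circ))|\le CD/M$.

Let $Y=\|p(h)\|_{\mathbb E}^2\le CD$. Since $p$ is 1-Lipschitz, Talagrand's inequality for $\Pi_0$ gives $\sqrt Y\le\sqrt{2\mathcal D}+C\sqrt D/M$. Therefore
$$Y\le2\mathcal D+CD/M. \tag{10}$$

*The posterior term.* Let $J=th+Z$, where $t>0$ and $Z\sim\mathcal N(0,S)$ is independent of $(\xi,h)$. Draw $h'$ from the conditional law of $h$ given $J$, so that $\xi\to h\to J\to h'$ is a Markov chain. Then $(h',J)$ has the law of $(h,J)$. In particular, $Z'=J-th'\sim\mathcal N(0,S)$.

Proposition B.1(b,d) gives $\mathsf I(\xi;h')\le t^2\mathcal J\le Ct^2D$. Part (a) gives $|\mathbb E\langle\xi,z\rangle|\le\|z\|_{\mathbb E}\sqrt{2\mathsf I(\xi;z)}$ for any random $z$. Combining these with (11),
$$\mathbb EG(p(h'))\le\tfrac12(1-\kappa^{-1})Y+CtD .$$
Each coordinate of $p$ is monotone and 1-Lipschitz, so
$$\|p(h)-p(h')\|^2\le\langle p(h)-p(h'),h-h'\rangle=t^{-1}\langle p(h)-p(h'),Z'-Z\rangle .$$
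The expected number of nonzero coordinates of $p(h)$ is at most $Cn/M^2$. Two applications of Cauchy–Schwarz give
$$\mathbb E|\langle p(h),Z\rangle|\le\sqrt Y\,(3n\eta^4)^{1/4}(Cn/M^2)^{1/4}\le CD/\sqrt M .$$
This uses only marginal laws, so it also bounds the other three pairings. Hence $\|p(h)-p(h')\|_{\mathbb E}^2\le CD/(t\sqrt M)$. Taking $t=M^{-1/6}$ and applying (12),
$$\mathbb EG(p(h))\le\tfrac12(1-\kappa^{-1})Y+CDM^{-1/6}.$$
Together with (9) and (10), this yields
$$\mathcal D\le(1-\kappa^{-1})\mathcal D+CD\big(M^{-1/6}+M\sqrt\vartheta\big).$$
The choice $M=\vartheta^{-3/7}$ gives $\mathcal D\le CD\vartheta^{1/14}$. □

## C Concentration Results

### C.1 The Integrated Likelihood of the Mean

**Lemma C.1.** *Fix $a,h\in\mathbb R^n$. Let $c_i=\kappa^{-1}$ if $a_ih_i\ge0$, and $c_i=\kappa$ otherwise. For all $\lambda>0$,*
$$\mathbb E\exp\Big\{\lambda\Big(\langle a,\nabla L(h)\rangle+\sum_ic_ia_ih_i\Big)\Big\}\le e^{5\kappa^2\lambda^2\|a\|^2}.$$

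*Proof.* Let $r=\xi-h$, and let $\mathcal G$ be generated by $|r_1|,\dots,|r_n|$. The weights $w_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $r_i$ are independent, with means $\bar r_i=-|r_i|\tanh(h_i|r_i|)$.

The sign of $a_i\bar r_i$ is opposite to that of $a_ih_i$, so $a_iw_i\bar r_i\le c_ia_i\bar r_i$. Writing $\bar\xi_i=\bar r_i+h_i=\mathbb E[\xi_i|\mathcal G]$, we get
$$\langle a,\nabla L(h)\rangle+\sum_ic_ia_ih_i\le\sum_ia_iw_i(\xi_i-\bar\xi_i)+\sum_ic_ia_i\bar\xi_i=:N_1+N_2 .$$
The $\bar\xi_i$ are independent, and $\mathbb Ee^{t\bar\xi_i}\le e^{t^2/2}$ by Jensen's inequality. Thus $\mathbb Ee^{\lambda N_2}\le e^{\kappa^2\lambda^2\|a\|^2/2}$.

The function $\psi_i(t)=\mathbb E[e^{t(\xi_i-\bar\xi_i)}|\mathcal G]$ is convex and minimal at zero. Therefore
$$\mathbb E[e^{\lambda N_1}|\mathcal G]=\prod_i\psi_i(\lambda a_iw_i)\le\prod_i\psi_i(\lambda\kappa a_i).$$
The last factors are independent, since each depends only on $|r_i|$. Cauchy–Schwarz gives $\mathbb E\psi_i(t)\le e^{2t^2}$, so $\mathbb Ee^{\lambda N_1}\le e^{2\kappa^2\lambda^2\|a\|^2}$. One more application of Cauchy–Schwarz combines the two bounds. □

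**Corollary C.2.** *For all square-integrable random vectors $z,z'$,*
$$\mathbb EL(z)\le-\frac{\|z\|_{\mathbb E}^2}{2\kappa}+5\kappa\|z\|_{\mathbb E}\sqrt{\mathsf I(\xi;z)}, \tag{11}$$
$$|\mathbb E[L(z)-L(z')]|\le5\kappa\|z-z'\|_{\mathbb E}\Big(\|z\|_{\mathbb E}+\|z'\|_{\mathbb E}+\sqrt{\mathsf I(\xi;z,z')}\Big). \tag{12}$$
*For fixed $h$, $\mathbb EL(h)\ge-\kappa\|h\|^2/2$.*

*Proof.* Apply Proposition B.1(a) to Lemma C.1 and optimize $\lambda$. For random $(a,h)$, this gives
$$\mathbb E\langle a,\nabla L(h)\rangle\le-\mathbb E\sum_ic_ia_ih_i+5\kappa\|a\|_{\mathbb E}\sqrt{\mathsf I(\xi;a,h)} .$$
Integrate over $t\in[0,1]$, with $(a,h)=(z,tz)$ for (11) and $(a,h)=(\pm(z-z'),\,z'+t(z-z'))$ for (12).

For fixed $h$ and $r=\xi-th$, we have $h_i\bar r_i\le0$. Hence $\mathbb E\langle h,\nabla L(th)\rangle=\mathbb E\sum_ih_iw_i\bar r_i\ge-\kappa t\|h\|^2$. Integration gives the last claim. □

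### C.2 The Integrated Likelihood of the Variance

**Lemma C.3.** *Let $\eta\le1$. For random $v,v'\in[\kappa^{-1},\kappa]^n$, $0<\lambda\le c$ and $0<\delta<1$,*
$$\mathbb E\bar\ell(v)\le C\lambda\|v-\mathbf 1\|_{\mathbb E}^2+\lambda^{-1}\mathsf I(\xi;v),$$
$$\mathbb E[\bar\ell(v)-\bar\ell(v')]\le\delta\,\mathsf I(\xi;v,v')+C\delta^{-1}n\,\mathbb E\|v-v'\|_\infty^2+C .$$

*Proof.* For fixed $v,v'$, we have $\bar\ell(v)-\bar\ell(v')=\xi^\top B\xi-\operatorname{tr}B+u^\top\xi$, where
$$B=\tfrac12K_v^{-1}\operatorname{diag}(v-v')K_{v'}^{-1},\qquad u=2Bf_0.$$
The matrix $B$ is symmetric, with $\|B\|_{\rm op}\le C\|v-v'\|_\infty$ and $\|B\|_F\le C\|v-v'\|$. Since $K_{v'}^{-1}f_0=b-K_{v'}^{-1}\operatorname{diag}(v'-\mathbf 1)b$, we have $\|u\|\le C\sqrt n\|v-v'\|_\infty$. When $v'=\mathbf 1$, we also have $\|u\|\le C\|v-\mathbf 1\|$.

Diagonalizing $B$ shows that the log moment generating function at $\lambda$ is at most $\lambda^2(2\|B\|_F^2+\|u\|^2)$ whenever $\lambda\|B\|_{\rm op}\le1/4$. Proposition B.1(a) gives the first claim.

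For the second claim, use the same argument with $\lambda=1/\delta$ on the event $\|v-v'\|_\infty\le c\delta$. On the complement,
$$|\bar\ell(v)-\bar\ell(v')|\le C\|v-v'\|_\infty(n+\|\xi\|^2)\le C\delta^{-1}n\|v-v'\|_\infty^2+C(\|\xi\|^2-4n)_+ .$$
Finally, $\mathbb E(\|\xi\|^2-4n)_+\le\operatorname{Var}(\|\xi\|^2)/(12n)\le1$. □

## D Matérn Priors

Here constants may depend on $\alpha,\beta,d,\Psi$ and the Hölder radii, and $n$ is large. The quantities $S,b,\eta,m$ still refer to the rescaled model.

**Lemma D.1.** *We have $\eta\lesssim\varepsilon_f$, $\operatorname{tr}S^2\gtrsim n\varepsilon_f^2$ and $\operatorname{tr}(S-S^2)\gtrsim n\varepsilon_f^2$.*

*Proof.* Let $s=\alpha+d/2$ and $\sigma=n^{-1/(2s)}$. Then $\varepsilon_f=\sigma^\alpha$ and $n\sigma^d=\sigma^{-2\alpha}$.

*Traces.* The Gram matrix is diagonal in the discrete Fourier basis. Its eigenvalues are $\asymp n(1+|k|^2)^{-s}$, for $k$ in the box $(-N/2,N/2]^d$. Rescaling by $v_0$ changes the ordered eigenvalues by bounded factors. So at least $c\sigma^{-d}=cn\varepsilon_f^2$ of them are of order one, which proves both trace bounds.

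*Pointwise variance.* Let $\Lambda$ be the Fourier multiplier $\lambda(k)=(1+|k|^2)^s$. Define
$$\|u\|_H^2=\langle\Lambda u,u\rangle,\qquad\|u\|_*^2=n\|u\|_{L^2}^2+\|u\|_H^2,\qquad\mathcal Au=\Lambda u+\sum_i\frac{u(x_i)}{v_0(x_i)}\delta_{x_i}.$$
For functions with frequencies in the box, $\sum_i|u(x_i)|^2=n\|u\|_{L^2}^2$. For frequencies outside it, both sides are at most $CnN^{-2s}\|u\|_H^2\le C\|u\|_H^2$, by Cauchy–Schwarz on each residue class modulo $N$. Thus $\langle\mathcal Au,u\rangle\asymp\|u\|_*^2$.

The oracle's posterior covariance function is $G_z=\mathcal A^{-1}\delta_z$, and
$$\|G_z\|_*^2\asymp G_z(z)=\sup_u\frac{|u(z)|^2}{\langle\mathcal Au,u\rangle}\lesssim\sum_k\frac1{n+\lambda(k)}\lesssim\sigma^{2\alpha}.$$
In particular, $S_{ii}\lesssim\varepsilon_f^2$.

*Localization.* We use a standard commutator argument. Fix a coordinate $j$. Let $U$ be multiplication by $e^{2\pi i(x_j-z_j)}$, let $F=(U-1)/\sigma$, and let $\operatorname{ad}X=XF-FX$. The sampling part of $\mathcal A$ commutes with $F$. So for $l\ge1$, $\operatorname{ad}^l\mathcal A$ is $\sigma^{-l}U^l$ times the multiplier given by the $l$-th forward difference of $\lambda$ in coordinate $j$. For $l\le d<2s$,
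$$\sigma^{-l}(1+|k|^2)^{s-l/2}\le n+\lambda(k).$$
Hence $\operatorname{ad}^l\mathcal A$ is uniformly bounded from $\|\cdot\|_*$ to its dual norm. Since $F\delta_z=0$, for $1\le p\le d$ we have
$$0=F^p\mathcal AG_z=\sum_{l=0}^p(-1)^l\binom pl(\operatorname{ad}^l\mathcal A)F^{p-l}G_z .$$
Induction on $p$ gives $\|F^pG_z\|_*\lesssim\sigma^\alpha$. With $\omega(x)=(1+\operatorname{dist}(x,z)/\sigma)^d$, it follows that
$$n\int\omega^2G_z^2+\sum_i(\omega G_z)^2(x_i)\lesssim\sigma^{2\alpha}.$$
Also $n\int\omega^{-2}+\sum_i\omega(x_i)^{-2}\lesssim n\sigma^d=\sigma^{-2\alpha}$. By Cauchy–Schwarz,
$$n\int|G_z|+\sum_i|G_z(x_i)|\lesssim1. \tag{13}$$

*Pointwise bias.* Truncate the Littlewood–Paley expansion of $f_0$ at frequency $1/\sigma$. The result $f_\sigma$ satisfies $\|f_0-f_\sigma\|_\infty\lesssim\sigma^\alpha$ and $\|\Lambda f_\sigma\|_\infty\lesssim\sigma^{\alpha-2s}=n\sigma^\alpha$. The expected oracle mean is $\bar f(z)=\sum_iG_z(x_i)f_0(x_i)/v_0(x_i)$. Since $f_\sigma(z)=\langle\mathcal Af_\sigma,G_z\rangle$,
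$$\bar f(z)-f_\sigma(z)=\sum_iG_z(x_i)\frac{(f_0-f_\sigma)(x_i)}{v_0(x_i)}-\int G_z\,\Lambda f_\sigma .$$
By (13), this is $O(\sigma^\alpha)$. Hence $\max_i|b_i|\lesssim\varepsilon_f$. □

**Lemma D.2.** *Assumption 4.3 holds with $\rho=C\sqrt n\,\varepsilon_v$. The prior-mass bound also holds around $\Psi(g_*)$, uniformly over $g_*$ in any fixed Hölder ball of order $\beta$.*

*Proof.* Let $\mathbb B$ be the unit ball of the RKHS of $g$, which is the Sobolev space of order $\beta+d/2$. Let $\theta=2d/(2\beta+d)<2$. We use two known bounds. The sup-norm entropy of $\mathbb B$ at radius $t$ is $O(t^{-\theta})$ [23]. Consequently, $-\log\mathbb P(\|g\|_\infty\le t)=O(t^{-d/\beta})$ [24].

Put $\rho_0^2=n\varepsilon_v^2=\varepsilon_v^{-d/\beta}$. Truncating $g_*$ at frequency $n^{1/(2\beta+d)}$ gives uniform error $O(\varepsilon_v)$ and squared RKHS norm $O(\rho_0^2)$. The Cameron–Martin theorem then gives
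$$\mathbb P(\|g-g_*\|_\infty\le C\varepsilon_v)\ge e^{-C\rho_0^2}.$$
Since $\Psi$ is Lipschitz, this proves the prior-mass bound.

By Borell's inequality [6, Chapter 11], for each integer $j\ge1$, $g$ lies within sup-distance $\varepsilon_v$ of $Cj\rho_0\mathbb B$, except with probability $e^{-j^2\rho_0^2}$. This set has an $\varepsilon_v$-net $\mathcal C_j$ with $\log|\mathcal C_j|\lesssim j^\theta\rho_0^2$. Map the nets through $\Psi$, restrict them to the grid and rescale by $v_0$. Give the elements of the $j$-th net length $\log|\mathcal C_j|+j$. The integral in Definition 4.2 is then at most
$$\sum_{j\ge1}\exp\big\{CAj^{\max(\theta,1)}\rho_0^2-(j-1)^2\rho_0^2\big\}\le e^{C'\rho_0^2}.\qquad\square$$

**Proof of Corollary 5.1** By Lemma D.1, both $R_0$ and the risk $\|b\|^2+\operatorname{tr}S^2$ of the oracle mean are of order $n\varepsilon_f^2$. Theorem 4.6 and Lemma D.2 give $\mathbb EW_2^2(\Pi,\Pi_0)=o(n\varepsilon_f^2)$. These estimates remain true in the original units, because $v_0$ is bounded above and below. The distance between the two posterior means is at most $W_2$, so the triangle inequality proves item 1.

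Item 2 follows from Theorem 4.5 and the two lemmas.

For item 3, $b=0$ and $S$ is invariant under translations of the grid. Hence all $m_i$ equal $-\operatorname{tr}(S-S^2)/(2n)\asymp-\varepsilon_f^2$. Take $v_*=(1-a\varepsilon_f^2)\mathbf 1$ for a small constant $a>0$. This corresponds to a bounded constant $g_*$, so Lemma D.2 applies. Since $\rho=o(\sqrt n\,\varepsilon_f^2)$, inequality (1) gives
$$\langle m,\mathbb Ev-\mathbf 1\rangle\ge(ca-Ca^2-o(1))\,n\varepsilon_f^4\gtrsim n\varepsilon_f^4 .$$
Dividing by $n|m_1|$ proves the claim. □
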